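# Locating an Undesirable Facility: Under SETH, Vertex Enumeration Has the Asymptotically Optimal Exponent

Claude

*Autonomous unpublished manuscript*

We study the time needed to locate an undesirable facility among $n$ sites in a Euclidean space of fixed dimension $d$. The maxmin problem can be solved in time $n^{d/2+O(1)}$ by enumerating the vertices of a lifted polyhedron. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that for every $\eta>0$ and all sufficiently large $d$, no algorithm solves it in time $n^{(1/2-\eta)d}$. This holds for unweighted sites and a cube as feasible region. It also holds for maximizing the Euclidean norm over a polytope with $n$ facets.

We then consider minisum problems with efficiently computable, completely monotone damage functions and a protection zone around each site. They can be solved to relative error $\varepsilon$ in time $n^{\lceil d/2\rceil+\delta}$, for any fixed $\delta>0$, times a polynomial in the bit length and $\log(1/\varepsilon)$. This is almost linear in the plane. Under SETH its exponent is again asymptotically optimal.

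## 1. The model and its motivation.

Let $A$ be a finite list of sites in $\mathbb R^d$, let $S\subset\mathbb R^d$ be compact, and write $D(x)=(\|x-a\|^2)_{a\in A}$. For a decreasing function $\varphi$, Carrizosa and Plastria (1998) study

$$(P)\qquad \min_{x\in S}\varphi(D(x)).$$

Their cutting-plane method replaces $(P)$ by a sequence of problems

$$(Q)\qquad \max_{x\in S}\ \min_{j}\ \big(\alpha_j\|x-c_j\|^2+\beta_j\big),\qquad \alpha_j>0,$$

and solves each by enumeration on a polyhedron in $\mathbb R^{d+1}$ or $\mathbb R^{d+2}$.

With $n$ cuts and constraints, such a polyhedron has at most $n^{d/2+O(1)}$ faces, and this order is attained (McMullen 1970). The size of the polyhedron is not a lower bound for $(Q)$, however, because only the best point is wanted. We ask whether some other method could find it in time $n^{d/3}$, or even $n^{0.49d}$.

### 1.1. Three special cases.

Input numbers are rationals of at most $L$ bits, and logarithms are binary.

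**EXAMPLE 1 (largest empty ball).** Let $S=[-1,1]^d$ and $|A|=n$. Decide whether $\max_{x\in S}\min_{a\in A}\|x-a\|$ is at least a given number. This is $(Q)$ with all $\alpha_j=1$ and $\beta_j=0$. Equivalently, we ask whether $n$ congruent open balls fail to cover a cube. Vertex enumeration takes $O(n\log n+n^{\lceil d/2\rceil})$ operations (Chazelle 1993).

**EXAMPLE 2 (one site).** Let $S$ be a polytope given by $n$ inequalities. Decide whether $\max_{x\in S}\|x\|$ is at least a given number. This is the basic case of concave quadratic programming. Enumeration takes $O(n\log n+n^{\lfloor d/2\rfloor})$ operations.

**EXAMPLE 3 (inverse powers).** Let $S=[-1,1]^d$, let the $n$ sites be at distance at least $1$ from $S$, and let the positive integer $\lambda$ be part of the input. Compute the logarithm of $\min_{x\in S}\sum_{a}\|x-a\|^{-\lambda}$ with error at most $1$.

The *exponent* $e(d)$ of a problem is the infimum of those $c$ for which it can be solved in dimension $d$ in time $O(n^cL^{O(1)})$. The algorithm and both hidden constants may depend arbitrarily on $d$.

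SETH (Impagliazzo and Paturi 2001) asserts that for every $c<1$ there is a $w$ such that satisfiability of $w$-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$.

### 1.2. Earlier work and results.

Maxmin problems are NP-hard when $d$ is variable (Crama and Ibaraki 1997). Knauer, König and Werner (2015) proved that Example 2 is W[1]-hard in $d$. Their reduction gives a conditional lower bound $n^{\Omega(d)}$, which leaves the constant in the exponent open. Erickson (1999) proved that $\Omega(n^{\lceil d/2\rceil-1})$ sidedness queries are needed to detect a degenerate convex hull. That result concerns a different problem and a restricted class of algorithms. To our knowledge, the constant $1/2$ has not been established for any of the three examples.

We prove the following.

- Under SETH, $e(d)/d\to1/2$ for each of Examples 1–3 (Theorem 11 and Corollary 15). The lower bound already holds for numbers of $O(\log n)$ bits. It also holds when the centre of the empty ball ranges over $\operatorname{conv}(A)$.
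- Unconditionally, minisum problems with completely monotone damage that satisfy Assumptions A1 and A2 of §5 can be solved to relative error $\varepsilon$ in time $n^{\lceil d/2\rceil+\delta}(L+\log\frac1\varepsilon)^{O(1)}$ (Theorem 14).

The lower bound is asymptotic in $d$ and says nothing about a particular small dimension.

The difficulty is that the reduction can waste almost nothing. A polygon with $n$ sides spends two dimensions to choose $\log n$ Boolean variables, so choosing the variables uses up essentially all the dimensions. A quadratic function on a product of polygons couples the choices only in pairs. We therefore let each polygon be scaled by an affine function of earlier ones. This performs multiplications at no cost in dimension, and we show that all vertices still lie on one ellipsoid. A single linear functional can then test every clause at once.

Section 2 supplies the arithmetic for this test, and §3 reduces satisfiability to one equation. Section 4 contains the geometric construction and the lower bound. The minisum algorithm is given in §5.

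## 2. Packing Boolean vectors into integers.

Let $q,T\ge2$. A *$(q,T)$-expression* is a formal sum of at most $T$ products, each of at most $q$ vectors from $\{0,1\}^m$. Its *value*, computed coordinatewise, lies in $\{0,\dots,T\}^m$.

Given $E:\{0,1\}^m\to\mathbb Z$, the *$E$-value* of an expression is the integer obtained by replacing each vector $u$ by $E(u)$. We call $E$ *faithful* if expressions with equal $E$-values have equal values. We need a faithful map with only $O(m)$ bits.

The ideas of this section have precedents. Packing by Chinese remaindering, followed by enumeration of target values, is due to Williams (2018) and Chen (2020). Saha, Xu and Ye (2026) brought number fields to such reductions, for the furthest pair problem. Related constructions are the number field codes of Lenstra (1986) and the embeddings of Cascudo et al. (2018). We prove the version that we need.

We use the Golod–Shafarevich criterion with prescribed splitting (see Tsfasman and Vlăduţ 2002). Let $\Sigma$ be a finite set of primes of a number field, and let $u$ be the 2-rank of its group of $\Sigma$-units. Suppose that its $\Sigma$-class group has 2-rank at least $2+2\sqrt{u+1}$. Then the maximal 2-extension that is unramified at all finite and infinite places, and completely split at $\Sigma$, is infinite.

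**LEMMA 4.** *There is an absolute constant $R_0\ge1$ with the following property. For every odd prime $p$ and every $\nu\in\{2,4,8,\dots\}$, some totally real field of degree $\nu$ has discriminant at most $R_0^\nu$, and $p$ splits completely in it.*

PROOF. Multiply the twelve smallest primes that are congruent to $1$ modulo $4$ and different from $p$. If the product is a quadratic nonresidue modulo $p$, omit one nonresidue factor. The resulting integer $M$ is bounded by an absolute constant, and $p$ splits in $\mathbb Q(\sqrt M)$.

Let $\Sigma$ consist of the two primes above $p$. At least eleven primes ramify, so by genus theory the class group has 2-rank at least $9$. The $\Sigma$-class group therefore has 2-rank at least $7$. Since $u=4$ and $7>2+2\sqrt5$, the criterion applies.

An infinite Galois 2-extension has subextensions of every degree $2^j$. Here they are totally real, are completely split at $p$, and have root discriminant $\sqrt M$. □

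**LEMMA 5.** *For all $m\ge1$ and $q,T\ge2$ there is a faithful map with $0\le E<2^{c_0qm\log T}$, where $c_0$ is an absolute constant.*

PROOF. Choose a prime $p$ with $T<p\le2T$, and a field from Lemma 4 with $m\le\nu\le2m$. Embed its ring of integers $\mathcal O$ as a lattice in $\mathbb R^\nu$ by the conjugates $\alpha^{(1)},\dots,\alpha^{(\nu)}$.

We first bound the covering radius, as in Bayer-Fluckiger (2006). The dual lattice is the inverse different. Its nonzero elements have field norm at least $R_0^{-\nu}$ in absolute value. By the arithmetic–geometric mean inequality, their length is at least $\sqrt\nu/R_0$. The covering radius of a lattice times the minimum of its dual is at most $\nu$ (Banaszczyk 1993). Hence every class modulo $p\mathcal O$ has a representative $\alpha$ with

$$\frac1\nu\sum_i|\alpha^{(i)}|^2\le(pR_0)^2.\tag{2.1}$$

Identify $\mathcal O/p\mathcal O$ with $\mathbb F_p^\nu$. For $u\in\{0,1\}^m$, let $\alpha_u$ be such a representative of $(u,0,\dots,0)$.

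Evaluate two expressions at the $\alpha_u$, and let $\beta$ be the difference. By Hölder's inequality and (2.1), each product $\pi$ occurring in them satisfies $\frac1\nu\sum_i|\pi^{(i)}|^{2/q}\le(pR_0)^2$. The function $t^{2/q}$ is subadditive, so

$$|\operatorname{Nm}\beta|^{2/(q\nu)}\le\frac1\nu\sum_i|\beta^{(i)}|^{2/q}\le2T(pR_0)^2 .$$

Let $s$ be least with $p^s>(2Tp^2R_0^2)^{q\nu/2}$. Then $|\operatorname{Nm}\beta|<p^s$ and $\log p^s=O(qm\log T)$.

Fix a prime $\mathfrak p$ above $p$. Complete splitting gives $\mathcal O/\mathfrak p^s\cong\mathbb Z/p^s\mathbb Z$. Let $E(u)\in[0,p^s)$ represent the image of $\alpha_u$.

If the two expressions have equal $E$-values, then $\beta\in\mathfrak p^s$. Thus $p^s$ divides $\operatorname{Nm}\beta$, which forces $\beta=0$. Reduction modulo $p\mathcal O$ shows that their values agree modulo $p$. Since $p>T$, the values are equal. □

The algorithm need not construct these fields. It can search for a very short faithful map and use it repeatedly.

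**LEMMA 6.** *Fix $q,T\ge2$. For large $m$, one can construct in time $2^{o(m)}$ an integer $B\ge2$, a map $E:\{0,1\}^m\to\{1,\dots,B\}$, and a membership test for a set $Z\subset\{0,\dots,TB^q\}$, such that*

(1) *$\log B\le c_1q^2m\log T$, with $c_1$ an absolute constant;*

(2) *a $(q,T)$-expression has value zero if and only if its $E$-value is in $Z$;*

(3) *evaluating $E$ and testing membership in $Z$ take time $m^{O(1)}$.*

PROOF. Put $b=\lfloor\frac12\log m\rfloor$ and $B_0=\lceil2^{c_0qb\log T}\rceil=m^{O(1)}$. There are $2^{O(\sqrt m\log m)}$ maps from $\{0,1\}^b$ to $\{0,\dots,B_0-1\}$, and $m^{O(1)}$ expressions over $\{0,1\}^b$. By Lemma 5, exhaustive search finds a faithful map $E_0$. Tabulate the $E_0$-values of the expressions of value zero.

Put $W=\max(TB_0^q,m^2)$. Take $\lceil m/b\rceil$ distinct primes $p_j\in(W,2W]$, and let $B$ be their product. Since $\log(2W)=O(q^2b\log T)$, assertion (1) holds.

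Cut $u$ into pieces $u^j$ of length $b$, padding the last with zeros. Let $E(u)\in[1,B]$ be congruent to $E_0(u^j)$ modulo $p_j$ for every $j$.

All $E_0$-values lie in $[0,W]$. The residue modulo $p_j$ of the $E$-value of an expression is therefore exactly the $E_0$-value of its $j$th piece. Let $Z$ consist of the integers in $[0,TB^q]$ all of whose residues are in the table. Then (2) follows from the faithfulness of $E_0$, and (3) is clear. □

## 3. From satisfiability to one equation.

A *network* with $k$ blocks and $h\le k$ levels has nodes $0,1,\dots,k+1$. The source $0$ has level $0$ and the sink $k+1$ has level $h+1$. Each remaining node $i$ is a *block* and has a level $\operatorname{lev}(i)\in\{1,\dots,h\}$.

There is an arc $j\to i$ whenever $\operatorname{lev}(j)<\operatorname{lev}(i)$. Each arc carries a weight $c_{ij}\in\{1,\dots,B\}$, and each block carries a nonempty set $V_i\subset\{1,\dots,B\}$.

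With the convention $x_0=1$, put

$$\ell_i(x)=\sum_{j\to i}c_{ij}x_j .$$

For $v\in\mathbb R^k$, define level by level

$$x_i=v_i\,\ell_i(x)\quad(1\le i\le k),\qquad F(v)=\ell_{k+1}(x).\tag{3.1}$$

Thus $F(v)$ is a sum over source–sink paths. Each path contributes the product of its arc weights and of the $v_i$ at its blocks. There are at most $T=(k+1)^h$ paths, and each has at most $q=2h+1$ factors.

We call an integer $\sigma$ *attainable* if $F(v)=\sigma$ for some $v\in V_1\times\dots\times V_k$.

Grouping the variables of a sparse formula into blocks follows Pătraşcu and Williams (2010). What matters below is that each block has no more choices than it has truth assignments.

**PROPOSITION 7.** *Fix $w,\kappa$, put $h=w\kappa$, and fix $k\ge2h$. Consider a $w$-CNF formula in $N$ variables, with $N$ large, in which each variable occurs in at most $\kappa$ clauses. Put $m_0=\lceil N/(k-h)\rceil$. In time $O(2^{Cm_0\log k})$, where $C$ depends only on $h$, one can construct a network with $k$ blocks and a list $Z\subset\{0,\dots,TB^q\}$ such that*

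(1) *$|V_i|\le2^{m_0}$ for all $i$, and $B,|Z|\le2^{Cm_0\log k}$;*

(2) *the formula is satisfiable if and only if some $\sigma\in Z$ is attainable.*

PROOF. We may assume that clauses are nonempty and contain no variable twice.

Greedily assign one of $h$ levels to each variable, so that variables in a common clause have different levels. Cut each level into blocks of at most $m_0$ variables. At most $N/m_0+h\le k$ blocks are needed, and we add empty blocks to reach $k$. Each clause now defines a path from the source, through the blocks of its variables in order of level, to the sink.

A block meets at most $\kappa m_0$ clauses. We can therefore greedily assign one of $m=hm_0$ *slots* to each clause, so that clauses meeting a common block have different slots. Define vectors in $\{0,1\}^m$ as follows.

- For an arc $j\to i$, coordinate $s$ of $g_{ij}$ is $1$ exactly when the path of some clause in slot $s$ uses that arc.
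- For a truth assignment $\chi$ to block $i$, coordinate $s$ of $u_i(\chi)$ is $1$ exactly when some clause in slot $s$ has a literal in block $i$ that is false under $\chi$.

Take $E$ and $Z$ from Lemma 6. Put $c_{ij}=E(g_{ij})$, and let $V_i$ be the set of all $E(u_i(\chi))$.

Fix assignments $\chi_1,\dots,\chi_k$ and let $v_i=E(u_i(\chi_i))$. Then $F(v)$ is the $E$-value of the corresponding path sum in the vectors $g_{ij}$ and $u_i(\chi_i)$.

Consider coordinate $s$ of that path sum. The paths of the clauses in slot $s$ share no block, so they are the only source–sink paths whose arcs all have a $1$ in this coordinate. Such a path contributes $1$ exactly when every literal of its clause is false. Coordinate $s$ thus counts the violated clauses in slot $s$, and (2) follows from Lemma 6(2).

Finally, $\log(TB^q)=O(q^3m\log T)=O(h^5m_0\log k)$. Listing $Z$ and the sets $V_i$ by exhaustion gives the stated bounds. □

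## 4. Inscribed polytopes and the lower bound.

Fix a network with $k$ blocks and $|V_i|\le n_0$, and an integer $\sigma\in[0,TB^q]$. Hidden constants in this section may depend on $k$ and on the dimension.

Put $\theta=1/(4Th(2B)^q)$. For each $v\in\bigcup_iV_i$, choose a rational point $(\xi_v,\zeta_v)$ with

$$\xi_v^2+\zeta_v^2=4B^2,\qquad|\xi_v-v|\le\theta .$$

Bisection on the rational parametrization of the circle gives such a point with $O(\log B)$ bits. Note that $0<\xi_v\le2B$. Changing the factors of each path one at a time gives

$$|F(\xi_{v_1},\dots,\xi_{v_k})-F(v)|\le Th\theta(2B)^q=\tfrac14 .\tag{4.1}$$

Let $Q_i=\operatorname{conv}\{(\xi_v,\zeta_v):v\in V_i\}$. Describe it by at most $n_0+4$ inequalities $\alpha\xi+\beta\zeta\le\rho$. Define $\Gamma\subset\mathbb R^{2k}$, with coordinates $(x_i,y_i)_{1\le i\le k}$, by

$$\alpha x_i+\beta y_i\le\rho\,\ell_i(x)\ \text{ for each inequality of each }Q_i,\qquad|\ell_{k+1}(x)-\sigma|\le\tfrac12 .\tag{4.2}$$

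Without the last constraint, this is an iterated deformed product of polygons, of the kind studied by Amenta and Ziegler (1999). Ordinary products of inscribed polygons appear in Knauer, König and Werner (2015).

Put $\mu=1/(8k^2B^4)$ and

$$G(x,y)=\sum_{i=1}^k\mu^{\operatorname{lev}(i)}\big(x_i^2+y_i^2-4B^2\ell_i(x)^2\big).$$

**LEMMA 8.** *The set $\{G\le0\}$ is a full-dimensional ellipsoid containing $\Gamma$. The polytope $\Gamma$ meets its boundary if and only if $\sigma$ is attainable.*

PROOF. By the Cauchy–Schwarz inequality, the square of the linear part of $\ell_i$ is at most $kB^2\sum_{j\to i,\,j\ge1}x_j^2$. Each block $j$ precedes at most $k$ blocks, all of higher level. The quadratic part of $G$ is therefore at least

$$\sum_j\mu^{\operatorname{lev}(j)}\big((1-4k^2B^4\mu)x_j^2+y_j^2\big),$$

which is positive definite. Also $G(0)<0$. So $\{G\le0\}$ is a full-dimensional ellipsoid.

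Let $(x,y)\in\Gamma$. Induction on the level shows that $\ell_i(x)\ge1$, that $(x_i,y_i)/\ell_i(x)\in Q_i$, and hence that $x_i>0$. Since $Q_i$ lies in the disk of radius $2B$, every term of $G$ is nonpositive.

If $G(x,y)=0$, each point $(x_i,y_i)/\ell_i(x)$ lies on the circle. It must then equal $(\xi_{v_i},\zeta_{v_i})$ for some $v_i\in V_i$. By (3.1), $\ell_{k+1}(x)=F(\xi_{v_1},\dots,\xi_{v_k})$. Now (4.1) and (4.2) give $|F(v)-\sigma|\le3/4$. Both numbers are integers, so $F(v)=\sigma$.

Conversely, suppose that $F(v)=\sigma$. Define $(x_i,y_i)=\ell_i(x)(\xi_{v_i},\zeta_{v_i})$ level by level. This point has $G=0$, and it lies in $\Gamma$ by (4.1). □

Whether $\Gamma$ is empty can be tested with $O(n_0)$ operations (Megiddo 1984). If it is empty, $\sigma$ is not attainable. Assume from now on that $\Gamma\neq\emptyset$.

**LEMMA 9.** *Fix $d'\ge2k$. There are $O(n_0)$ inequalities $\langle e_j,z\rangle\le b_j$ in $\mathbb R^{d'}$, with $\|e_j\|=1$ and $|b_j|\le1$, including the inequalities $\pm z_i\le1$, and a positive integer $1/\gamma=B^{O(1)}$, such that*

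(1) *if $\sigma$ is attainable, some solution has $\|z\|=1$;*

(2) *otherwise, every $z$ with $\langle e_j,z\rangle\le b_j+\gamma$ for all $j$ has $\|z\|^2<1-\gamma$.*

*Each coefficient can be computed to $O(\log B)$ binary places in time $(\log B)^{O(1)}$.*

PROOF. Add $d'-2k$ coordinates, constrain them to be zero, and add their squares to $G$. All coefficients of $G$ and of (4.2) have $O(\log B)$ bits. Cholesky factorization gives

$$G(u)=g_0\big(\|H(u-u_0)\|^2-1\big),$$

where $g_0>0$ and the numbers $g_0^{\pm1}$, $\|H^{\pm1}\|$, $\|u_0\|$ are at most $B^{O(1)}$.

Substitute $z=H(u-u_0)$ and normalize the inequalities. The image $\Gamma'$ of $\Gamma$ is a nonempty subset of the unit ball, so every $b_j\ge-1$. Replacing $b_j$ by $\min(b_j,1)$ and adding $\pm z_i\le1$ leaves $\Gamma'$ unchanged. Each coefficient comes from a bounded number of arithmetic operations and square roots, with divisors and radicands at least $B^{-O(1)}$. Assertion (1) follows from Lemma 8.

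Suppose that $\sigma$ is not attainable. The maximum of the convex function $G$ on $\Gamma$ is then negative. It is attained at a vertex, so it is a rational number of $O(\log B)$ bits. Hence $\|z\|^2\le1-B^{-O(1)}$ on $\Gamma'$.

By Hoffman's error bound (Schrijver 1986, Theorem 10.5), a point violating a feasible system with $O(\log B)$-bit coefficients by at most $t$ lies within $B^{O(1)}t$ of a solution. Apply this in the original coordinates. A point as in (2) is then within $B^{O(1)}\gamma$ of $\Gamma'$. Taking $1/\gamma$ to be a sufficiently large fixed power of $B$ proves (2). □

We next replace the halfspaces and the unit ball by congruent balls. Put $d=d'+1$ and $R=34d/\gamma$. Let $A\subset\mathbb R^{d'}\times\mathbb R$ consist of

$$a_j=\big((R+b_j)e_j,\ 0\big),\qquad a_\pm=\big(0,\ \pm\sqrt{R^2-1}\big).$$

The hull $\operatorname{conv}(A)$ contains the cross-polytope of radius $R-1$, and so contains $[-1,1]^d$.

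**LEMMA 10.** *If $\sigma$ is attainable, some point of $[-1,1]^d$ is at distance at least $R$ from all sites. Otherwise, every point of $\operatorname{conv}(A)$ is at squared distance less than $R^2-\gamma/2$ from some site.*

PROOF. In the first case, take $z$ from Lemma 9(1) and put $x=(z,0)$. Then $\|x-a_j\|\ge R+b_j-\langle e_j,z\rangle\ge R$ and $\|x-a_\pm\|=R$.

In the second case, suppose that $x=(z,t)\in\operatorname{conv}(A)$ has squared distance at least $R^2-\gamma/2$ from every site. Expanding the distances to $a_j$ and $a_\pm$ gives

$$\langle e_j,z\rangle\le b_j+\frac{\|x\|^2+1}{R},\qquad|t|\le\frac{\|x\|^2}{R},\qquad\|x\|^2\ge1-\frac\gamma2 .\tag{4.3}$$

Write $x$ as a convex combination $\sum_a\pi_aa$. Then

$$R^2-1\le\sum_a\pi_a\|x-a\|^2=\sum_a\pi_a\|a\|^2-\|x\|^2\le(R+1)^2-\|x\|^2,$$

so $\|x\|^2\le2R+2$. Insert this in (4.3) and use the inequalities $\pm z_i\le1$ of the system. Every coordinate of $x$ has absolute value at most $4$, so $\|x\|^2\le16d$.

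A second use of (4.3) gives $\langle e_j,z\rangle\le b_j+\gamma/2$ and $|t|\le\gamma/2$. But then $\|z\|^2=\|x\|^2-t^2\ge1-\gamma$, contrary to Lemma 9(2). □

**THEOREM 11.** *Let $c>0$. Consider any one of Examples 1–3, or Example 1 with $S=\operatorname{conv}(A)$. Suppose that for infinitely many $d$ it can be solved in time $O(n^{cd/2}L^{O(1)})$. Then for every $w$ and every $\eta>0$, satisfiability of $w$-CNF formulas in $N$ variables can be decided in time $O(2^{(c+\eta)N})$.*

*In particular, SETH implies $\liminf_{d\to\infty}e(d)/d\ge1/2$. For fixed $d$, the instances used have $L=O(\log n)$.*

PROOF. We first decide attainability of $\sigma$ with one instance having $n=O(n_0)$ and $L=O(\log(Bn_0))$, in any fixed dimension $d\ge2k+1$.

*Example 1.* For either choice of $S$, Lemma 10 shows that the optimal value is at least $R$ if $\sigma$ is attainable, and at most $R-\gamma/(4R)$ otherwise. Round each site to a rational point within distance $\gamma/(32R)$. The optimal value changes by at most twice this amount. The threshold $R-\gamma/(8R)$ then separates the two cases, with relative margin $B^{-O(1)}$.

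*Example 2.* Use Lemma 9 with $d'=d$, and keep the inequalities $\pm z_i\le1$. Round every other $e_j$ so that $\langle e_j,z\rangle$ changes by at most $\gamma/4$ on the cube. Replace its right-hand side by a rational in $[b_j+\gamma/4,\,b_j+\gamma/2]$. The maximum norm on the new polytope is at least $1$ exactly when $\sigma$ is attainable.

*Example 3.* Use the sites from Example 1, which are far from the cube, and let $r$ be their maxmin value. The minisum value lies between $r^{-\lambda}$ and $nr^{-\lambda}$. The output therefore determines $\log r$ with error at most $(1+\log n)/\lambda$. A value $\lambda=(Bn)^{O(1)}$ separates the two cases.

Now fix $w$ and $\eta$. We apply the sparsification lemma (Impagliazzo, Paturi and Zane 2001; see also Calabro, Impagliazzo and Paturi 2006). In time $2^{\eta N/3}N^{O(1)}$, it writes a $w$-CNF formula as a disjunction of at most $2^{\eta N/3}$ such formulas on the same variables. In each of them, every variable occurs at most $\kappa=\kappa(w,\eta)$ times.

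Put $h=w\kappa$ and $k=\lfloor(d-1)/2\rfloor$, and let $C$ be the constant of Proposition 7. Since $h$ and $C$ do not depend on $d$, we can choose one of the given dimensions so large that $k\ge2h$ and

$$\frac{cd/2+1+C\log k}{k-h}\le c+\frac\eta3 .$$

Apply Proposition 7 to each sparse formula, and test every $\sigma\in Z$ with $n_0=2^{m_0}$. The total time is

$$2^{\eta N/3}\,2^{m_0(C\log k+cd/2+1)}\,N^{O(1)}=O(2^{(c+\eta)N}).$$

By repeating sites or inequalities we may assume $n\ge2^{m_0}$, and then $L=O(\log n)$. □

## 5. Completely monotone damage.

For Examples 1 and 2, vertex enumeration matches Theorem 11. For a minisum objective the optimum need not be a vertex of a fixed diagram, so a matching upper bound requires a new algorithm. Consider

$$\Phi^*=\min_{x\in S}\Phi(x),\qquad\Phi(x)=\sum_{a\in A}f_a(\|x-a\|^2),$$

under the following assumptions.

**A1.** $S\subset[-2^L,2^L]^d$ is a nonempty intersection of closed halfspaces and complements of open balls. There are $n$ sites and constraints in all. Moreover $\|x-a\|^2\ge t_0:=2^{-L}$ for all $x\in S$ and $a\in A$.

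**A2.** Each $f_a$ is positive and completely monotone, that is, $f_a(t)=\int_0^\infty e^{-ut}\,d\mu_a(u)$ for $t>0$ and a positive measure $\mu_a$. For rational $t>0$, the number $\log f_a(t)$ can be computed to $b$ binary places in time polynomial in $L$, $b$ and the length of $t$, uniformly in $a$.

The last condition of A1 holds when each site has a protection zone. Assumption A2 covers $\omega t^{-\lambda/2}$, $\omega e^{-\lambda t}$, $\omega e^{-\lambda\sqrt t}$ and their products. The parameters may vary from site to site and be as large as $2^L$.

We combine the sampling hierarchy of Clarkson (1988) with local expansions, as in the multipole method of Greengard and Rokhlin (1987). Gupta et al. (2025) and Huang and Chen (2026) treat the related task of evaluating steep exponential sums at given points. Here the sum must be minimized over a continuum.

Fix $d$ and $\delta>0$, and let $0<\varepsilon<1$. Put $g=\lceil d/2\rceil$, and write $\Lambda$ for any quantity polynomial in $L$ and $\log(n/\varepsilon)$.

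Lift $x$ to $\hat x=(x,\|x\|^2)$, and let $\Pi\subset\mathbb R^{d+1}$ be a box with $O(L)$-bit corners containing the lift of $[-2^L,2^L]^d$. Squared distances and the constraints of $S$ become affine functions of $\hat x$.

We use one fact from real algebraic geometry. In fixed dimension, a system of polynomial inequalities can be tested, and an algebraic solution found, in time polynomial in the number of polynomials, their degree and their bit length (Basu, Pollack and Roy 2006, Chapter 13).

**LEMMA 12.** *Let $O(n)$ affine functions $s_j$ with $\Lambda$-bit coefficients be given. In time $n^{g+\delta}\Lambda$ one can build a tree of depth $O(\log n)$ and bounded degree, whose nodes $\nu$ carry lists $J_\nu$ of indices. The root lists all indices. Every other node $\nu$, with parent $\nu'$, has $J_\nu\subset J_{\nu'}$ and carries a simplex $\Delta_\nu\subset\Pi$ with $\Lambda$-bit vertices. Moreover,*

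(1) *$s_j\ge0$ on $\Delta_\nu$ for all $j\in J_{\nu'}\setminus J_\nu$;*

(2) *the simplices of the children of any internal node cover $\{z\in\Pi:s_j(z)\ge0\text{ for all }j\}$;*

(3) *leaves have lists of bounded size, and $\sum_\nu(1+|J_\nu|)=O(n^{g+\delta})$.*

PROOF. Let $r$ be a large constant. At a node with list $J$ of size greater than $r$, compute a $(1/r)$-net $J'\subset J$ of size $O(r\log r)$. This means that a point satisfying $s_j\ge0$ for all $j\in J'$ violates at most $|J|/r$ inequalities of $J$. It takes $O(|J|)$ operations (Matoušek 1995).

Triangulate $\{z\in\Pi:s_j(z)\ge0,\ j\in J'\}$, using only its vertices, into $O((r\log r)^g)$ simplices (Clarkson 1988). These are the children. The list of a child consists of the indices in $J$ violated by one of its vertices.

Assertions (1) and (2) follow. Every vertex is an intersection of input hyperplanes and facets of $\Pi$, so it has $\Lambda$ bits. A child's list has size at most $(d+2)|J|/r$, which gives (3) when $r$ is large enough. □

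For a leaf, define its *region* as the set of $x$ such that $\hat x$ lies in $\Pi$, lies in every simplex on the path to the leaf, and satisfies the inequalities listed at the leaf. By (1) and (2), the union of the regions is exactly

$$\{x:\hat x\in\Pi,\ s_j(\hat x)\ge0\text{ for all }j\}.$$

Each region is described by $O(\log n)$ quadratic conditions. Emptiness of this set can therefore be tested in time $n^{g+\delta}\Lambda$.

We now enlarge the protection zones until no single term can be much larger than the optimum.

**LEMMA 13.** *In time $n^{g+\delta}\Lambda$ one can find $\Lambda$-bit numbers $\tau\in(0,t_0/2]$ and $\rho_a\ge t_0$, and an integer $y_0$, with the following properties. After all $f_a$ are divided by $2^{y_0}$,*

$$\Phi^*>1,\qquad f_a(\rho_a-\tau)\le512\,n\quad(a\in A).$$

*Every optimal point satisfies $\|x-a\|^2\ge\rho_a$ for all $a$.*

PROOF. The function $\log f_a$ is convex and nonincreasing. By A2 its values at $t_0/4$ and $t_0/2$ are at most $2^\Lambda$ in absolute value, and they bound its slope on $[t_0/2,\infty)$. So we can choose $\tau=2^{-\Lambda}\le t_0/2$ such that $f_a(t-\tau)\le2f_a(t)$ for all $a$ and all $t\ge t_0$.

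Let $t_1\le2^{O(L)}$ be a point of the grid $t_0+\tau\mathbb N$ exceeding all lifted squared distances on $\Pi$. For an integer $y$, we can find a grid point $\rho_a(y)\in[t_0,t_1]$ such that

$$\rho_a(y)=t_0\ \text{ or }\ f_a(\rho_a(y))>2^y,\qquad\text{and}\qquad\rho_a(y)=t_1\ \text{ or }\ f_a(\rho_a(y))\le2^{y+3}.$$

To do so, compare approximations of $\log f_a$, with error less than $1$, to $y+1$. Take $t_0$ if it tests low, or else $t_1$ if it tests high. Otherwise, bisection finds a grid point that tests high and whose successor tests low.

Let $S_y=\{x\in S:\|x-a\|^2\ge\rho_a(y)\text{ for all }a\}$. If $\Phi^*\le2^y$, then $S_y$ contains every optimal point. If $S_y\ne\emptyset$, then no $\rho_a(y)$ equals $t_1$, so $\Phi^*\le n2^{y+3}$.

Since $|\log\Phi^*|\le2^\Lambda$, bisection with $\Lambda$ emptiness tests finds $y_0$ with $S_{y_0}=\emptyset$ and $S_{y_0+1}\ne\emptyset$. Thus $2^{y_0}<\Phi^*\le n2^{y_0+4}$. The numbers $\rho_a=\rho_a(y_0+4+\lceil\log n\rceil)$ have the required properties. □

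**THEOREM 14.** *Fix $d$ and $\delta>0$. Under A1 and A2, a deterministic algorithm finds an algebraic point $x\in S$ with $\Phi(x)\le(1+\varepsilon)\Phi^*$, and computes $\log\Phi^*$ with error at most $\varepsilon$, in time*

$$O\big(n^{\lceil d/2\rceil+\delta}\,(L+\log(1/\varepsilon))^{O(1)}\big).$$

PROOF. Normalize as in Lemma 13. Apply Lemma 12 to the constraints of $S$ and the affine functions $s_a(\hat x)=\|x-a\|^2-\rho_a$. The leaf regions lie in $S$, and together they contain every optimal point.

*One term.* Put $\psi_a(t)=f_a(\rho_a-\tau+t)$, so that the damage at $a$ is $\psi_a(\tau+s_a(\hat x))$. The inequality $u^me^{-ut}\le m!/t^m$ and A2 give

$$|\psi_a^{(m)}(t)|/m!\le\psi_a(0)\,t^{-m}\le512\,n\,t^{-m}.$$

Interpolation at $m$ equally spaced nodes of any interval $[t,5t/4]$ therefore has error at most $512\,n\,4^{-m}$ on that interval. Take $m=O(\log(n/\varepsilon))$ so that this is at most $\varepsilon/(16n)$. Errors in the data are amplified by at most $2^{O(m)}$, so $\Lambda$-bit evaluations suffice.

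*One node.* Let $v_i$ be the vertices of $\Delta_\nu$, and let $\beta_i$ be the barycentric coordinates. For a site $a\in J_{\nu'}\setminus J_\nu$ we have, on $\Delta_\nu$,

$$\tau+s_a=\tau+\sum_i\beta_i\,s_a(v_i),\qquad0\le s_a(v_i)\le t_1.\tag{5.1}$$

Cut $[0,1]$ at the points $(4/5)^j$, stopping at the first one below $\tau/(4(d+2)t_1)$. This divides the range of $\beta$ into $\Lambda$ boxes.

All terms of (5.1) are nonnegative. If $t$ is its value at the lower corner of a box, it therefore stays in $[t,5t/4]$ throughout the box. Indeed, the coordinates in the lowest interval add at most $\tau/4$ in total, and each other term grows by a factor of at most $5/4$.

The same boxes thus serve all sites in $J_{\nu'}\setminus J_\nu$. For each box and each such site, substitute (5.1) in the interpolating polynomial. Round its coefficients to a common number $\Lambda$ of binary places, keeping the total error for the site below $\varepsilon/(8n)$. Store the sum over the sites. By Lemma 12(3), all nodes together take time $n^{g+\delta}\Lambda$.

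*One leaf.* Extend the barycentric coordinates along its path to affine functions on $\mathbb R^{d+1}$, and take all hyperplanes on which one of them equals a cut point. For the boundedly many sites listed at the leaf, add the hyperplanes $\tau+s_a=\tau(5/4)^j$, $j\ge0$, that meet $\Pi$.

These $\Lambda$ hyperplanes cut the region into $\Lambda$ closed pieces. On each piece, add the stored polynomials along the path and the interpolants for the listed sites. Every site is counted exactly once. The result is a polynomial in $x$, of degree at most $2m$ and with $\Lambda$-bit coefficients, that differs from $\Phi$ by at most $\varepsilon/8$ on the piece.

Minimize this polynomial on the piece to within $\varepsilon/8$, by bisection on its value, in time $\Lambda$. The best point over all pieces of all leaves has $\Phi(x)\le\Phi^*+3\varepsilon/8$. Its computed value is within $\varepsilon/4$ of $\Phi^*$. Since $\Phi^*>1$, both conclusions follow once the normalization is undone. Powers of $\log n$ are absorbed by starting with a smaller $\delta$. □

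**COROLLARY 15.** *Under SETH, $\lim_{d\to\infty}e(d)/d=1/2$ for each of Examples 1–3.*

PROOF. The lower bounds are Theorem 11. The upper bounds come from vertex enumeration for Examples 1 and 2, and from Theorem 14 for Example 3. □

Example 1 is a special case of $(Q)$. Unless SETH fails, no general method for these subproblems can therefore improve on the exponent of vertex enumeration by more than $o(d)$. The size of that lower-order term remains open.

## References

Amenta, N., G. M. Ziegler. 1999. Deformed products and maximal shadows of polytopes. *Contemp. Math.* **223** 57–90.

Banaszczyk, W. 1993. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* **296** 625–635.

Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

Bayer-Fluckiger, E. 2006. Upper bounds for Euclidean minima of algebraic number fields. *J. Number Theory* **121** 305–323.

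Calabro, C., R. Impagliazzo, R. Paturi. 2006. A duality between clause width and clause density for SAT. *Proc. 21st IEEE Conf. Computational Complexity*.

Carrizosa, E., F. Plastria. 1998. Locating an undesirable facility by generalized cutting planes. *Math. Oper. Res.* **23** 680–694.

Cascudo, I., R. Cramer, C. Xing, C. Yuan. 2018. Amortized complexity of information-theoretically secure MPC revisited. *Proc. CRYPTO 2018*.

Chazelle, B. 1993. An optimal convex hull algorithm in any fixed dimension. *Discrete Comput. Geom.* **10** 377–409.

Chen, L. 2020. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.* **16**(4).

Clarkson, K. L. 1988. A randomized algorithm for closest-point queries. *SIAM J. Comput.* **17** 830–847.

Crama, Y., T. Ibaraki. 1997. Hitting or avoiding balls in Euclidean space. *Ann. Oper. Res.* **69** 47–64.

Erickson, J. 1999. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* **28** 1198–1214.

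Greengard, L., V. Rokhlin. 1987. A fast algorithm for particle simulations. *J. Comput. Phys.* **73** 325–348.

Gupta, S., B. Huang, B. Saha, Y. Xu, C. Ye. 2025. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.

Huang, Z., G. Chen. 2026. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.

Impagliazzo, R., R. Paturi. 2001. On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

Knauer, C., S. König, D. Werner. 2015. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.* **53** 276–295.

Lenstra, H. W. 1986. Codes from algebraic number fields. *Mathematics and Computer Science II*. North-Holland, Amsterdam.

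Matoušek, J. 1995. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.* **50** 203–208.

McMullen, P. 1970. The maximum numbers of faces of a convex polytope. *Mathematika* **17** 179–184.

Megiddo, N. 1984. Linear programming in linear time when the dimension is fixed. *J. ACM* **31** 114–127.

Pătraşcu, M., R. Williams. 2010. On the possibility of faster SAT algorithms. *Proc. SODA 2010*.

Saha, B., Y. Xu, C. Ye. 2026. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint. (Cited from memory; no result from it is used.)

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley, Chichester.

Tsfasman, M. A., S. G. Vlăduţ. 2002. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.* **2** 329–402.

Williams, R. 2018. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *Proc. SODA 2018*.
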